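\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\step}[1]{\par\noindent\textbf{\textit{Step #1}}:}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Broadcast Rate Can Be Constant While Vector Linear Groupcast and Scalar Linear Unicast Index Codes Need Rate $m^{1-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear coding fails to achieve the broadcast rate of a unicast index coding (UIC) instance with 36 users (Sharififar \textit{et al.}, 2021). Polynomial gaps are also known (Lubetzky and Stav, 2009; Blasiak \textit{et al.}, 2011), but there the broadcast rate itself grows with the number $m$ of messages. In this paper, we show that linear coding can be almost as costly as uncoded transmission even when the broadcast rate is bounded. For every $\epsilon>0$ and all large $m$, we build a groupcast instance with $m$ messages and at most $m^2$ users whose broadcast rate is at most a constant $C(\epsilon)$, while every vector linear code over every field has rate at least $m^{1-\epsilon}$. We also obtain an undirected UIC instance with $m$ users and broadcast rate at most $C(\epsilon)$ for which every scalar linear code over every field has rate at least $m^{1-\epsilon}$. The exponent is best possible, since an instance with broadcast rate $\beta$ always has a scalar linear code of rate at most $2\beta m^{1-1/\beta}$. For vector linear UIC codes of unrestricted message length, we prove the lower bound $m^{1/2-\epsilon}$ at constant broadcast rate, and $m^{1-\epsilon}$ at polylogarithmic broadcast rate.
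\end{abstract}

\section{Introduction}
In the index coding problem of Birk and Kol \cite{BK}, a server holds $m$ messages and reaches its users through one noiseless broadcast link. Every user asks for one message and holds some of the others as side information. The broadcast rate $\beta$ is the least number of transmitted symbols per message symbol, so $\beta\le m$. In unicast index coding (UIC) each message is requested by exactly one user, while in groupcast index coding (GIC) it may be requested by several.

Linear codes do not always achieve $\beta$. The network coding counterexample of \cite{DFZ} was carried over to the GIC problem in \cite{RSG}, and to the UIC problem with unequal message rates in \cite{MCJ}. Sharififar, Sadeghi and Aboutorab \cite{SSA} gave a direct example with equal rates and 36 users. They connect two subinstances, one on which linear coding is optimal only in characteristic two, and one on which it is suboptimal in characteristic two. Instances tied to characteristic three followed in \cite{SSA3}. The broadcast rate in \cite{SSA} is as small as 6, but linear coding is only shown to be strictly worse.

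Large gaps are known when $\beta$ may grow. Lubetzky and Stav \cite{LS} gave undirected UIC instances with $\beta\le m^{\epsilon}$ on which scalar linear codes need rate $m^{1-\epsilon}$ over any prescribed finite list of finite fields. They gave others on which rate $\sqrt m$ is needed over every field. The latter bound comes from the Shannon capacity, so by \cite{BC} it also holds for vector linear codes. Blasiak, Kleinberg and Lubetzky \cite{BKL11} used lexicographic powers of GIC instances to separate nonlinear from vector linear coding by a factor $m^{c}$, for a small $c>0$. They raised the question of whether the gap in network coding can reach $m^{1-\epsilon}$. Bukh and Cox \cite{BC} showed that vector linear rates in different characteristics can have an arbitrarily large ratio. At bounded broadcast rate, a polynomial loss is known for clique covering, which can cost $\Theta(m^{1/4})$ when $\beta=3$ \cite{BKL13}.

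\textbf{Problem}: If the broadcast rate is bounded by a constant, as in \cite{SSA}, how large can the best linear rate be, when the field may be chosen freely?

In this paper, we show that the answer is $m^{1-\epsilon}$ for every $\epsilon>0$, both for vector linear GIC codes and for scalar linear UIC codes. As in \cite{SSA}, we connect subinstances that favor different characteristics. The new ingredient is a subinstance that has constant linear rate in one characteristic and nearly the trivial linear rate in all the others.

The subinstance is built from a conflict relation on $T\times T$ pairs of \emph{types}. In characteristic $p$, the multiplication property of algebraic geometry codes resolves all conflicts at constant rate. This use of products of codes comes from secret sharing \cite{CC,FIKW}. In any other characteristic, we show that a matrix which vanishes on the conflicts has very small blocks: their ranks add up to little more than $T$ times the rank of the matrix. The proof combines Haemers' tensor argument \cite{Hae} with a version, for many labels, of the induced matching construction of Alon, Moitra and Sudakov \cite{AMS}, which rests on Behrend's idea \cite{Beh}.

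\subsection{Summary of Contributions}
Below, $\epsilon>0$ is fixed, $m$ is large, and the constants depend only on $\epsilon$. All lower bounds hold over every field.
\begin{enumerate}[leftmargin=*]
\item We build a GIC instance with $m$ messages, at most $m^2$ users and constant broadcast rate, on which vector linear codes need rate $m^{1-\epsilon}$. The same construction gives an undirected UIC instance of constant broadcast rate on which they need rate $m^{1/2-\epsilon}$ (Sections \ref{sec:types} and \ref{sec:I12}).
\item We prove that there is an undirected UIC instance of constant broadcast rate on which scalar linear codes need rate $m^{1-\epsilon}$. For message length $t$, this gives the lower bound $m^{1-\epsilon}/t$ (Section \ref{sec:I3}).
\item For unrestricted $t$, we obtain the lower bound $m^{1-\epsilon}$ on an undirected UIC instance of polylogarithmic broadcast rate. This is a short variant of the arguments in \cite{FW,Alon,LS} (Section \ref{sec:I4}).
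\end{enumerate}
Proposition \ref{prop:upper} shows that the $\epsilon$ in $m^{1-\epsilon}$ cannot tend to zero while the broadcast rate stays bounded.

\section{System Model and Background}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Bold capital letters denote matrices, $\bs I$ is an identity matrix, and $\otimes$ is the Kronecker product. The field with $q$ elements is $\F_q$, and $\K$ is an arbitrary field, finite or infinite. The dual of a code $C\subseteq\F_q^n$ is $C^\perp$.

\subsection{System Model}
An instance $\I$ has $m$ messages $x_i$ and a finite set $U$ of users. User $u$ requests $x_{d(u)}$ and has an interfering set $B_u$ of message indices, with $d(u)\notin B_u$. It knows all messages with indices outside $B_u\cup\{d(u)\}$. Every message is requested by some user. In a UIC instance $d$ is a bijection, and we identify users with messages. A UIC instance is \emph{undirected} if $u'\in B_u$ implies $u\in B_{u'}$.

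\subsection{General and Linear Index Codes}
\begin{defn}[$\beta_\I$: Broadcast Rate]
A $(t,r)$ index code over a finite alphabet $\mathcal X$ maps messages $x_i\in\mathcal X^t$ to a word in $\mathcal X^r$, from which every user recovers its message with the help of its side information. Its rate is $r/t$, and $\beta_\I$ is the infimum of the rates of all index codes for $\I$.
\end{defn}

\begin{defn}[$\lambda_{\I,\K}$, $\lambda^1_{\I,\K}$: Linear Rates]
A $(t,r)$ linear code over $\K$ transmits $\sum_i\bs H_ix_i$, where $x_i\in\K^t$ and $\bs H_i\in\K^{r\times t}$. It is decodable if and only if there are matrices $\bs D_u\in\K^{t\times r}$ with
\begin{equation}\label{eq:dec}
\bs D_u\bs H_{d(u)}=\bs I,\qquad \bs D_u\bs H_i=\bs 0\quad\forall i\in B_u .
\end{equation}
The infimum of $r/t$ over these codes is $\lambda_{\I,\K}$. The least $r$ over scalar codes ($t=1$) is $\lambda^1_{\I,\K}$. Their infima over all fields are $\lambda_\I$ and $\lambda^1_\I$.
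\end{defn}

For a UIC instance, $\lambda^1_{\I,\K}$ is the minrank \cite{BBJK}, that is, the least rank of a matrix with unit diagonal whose $(u,u')$ entry is zero whenever $u'\in B_u$. Keeping the first row of each $\bs D_u$ and the first column of each $\bs H_i$ shows that
\begin{equation}\label{eq:scalar}
r\ge\lambda^1_{\I,\K}\quad\text{for every $(t,r)$ linear code over }\K .
\end{equation}

The next bound is a form of the argument behind the approximation algorithm in \cite{BKL13}. We include a proof.

\begin{prop}\label{prop:upper}
Every instance with $m$ messages satisfies $\lambda_\I\le\lambda^1_\I\le2\beta_\I\,m^{1-1/\beta_\I}$.
\end{prop}
\begin{proof}
Call users $u_1,\dots,u_\ell$ a chain if $d(u_j)\in B_{u_i}$ for all $i<j$. The broadcast and the messages not requested in the chain determine $x_{d(u_1)},\dots,x_{d(u_\ell)}$ in turn. Hence $\ell\le\beta_\I$. We show by induction that, if no chain is longer than $\ell$, then every field with at least $m$ elements admits a scalar code of length at most $2\ell m^{1-1/\ell}$.

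For $\ell=1$, all $B_u$ are empty and the sum of the messages suffices. Otherwise let $\Delta=\lceil m^{1-1/\ell}\rceil$. While some user $u$ has at least $\Delta$ remaining messages in $B_u$, remove $\Delta$ of them as a group. The subinstance on this group has no chain of length $\ell$, since $u$ could be put in front of it. Serving all groups separately therefore costs at most
\[
\tfrac m\Delta\cdot2(\ell-1)\Delta^{1-1/(\ell-1)}\le2(\ell-1)m^{1-1/\ell}.
\]
Every user lacks at most $\Delta$ of the remaining messages, so $\Delta\le2m^{1-1/\ell}$ Vandermonde combinations of them complete the code.
\end{proof}

\section{Insufficiency of Linear Coding at Constant Broadcast Rate}
\begin{defn}[Two-way Connection \cite{SSA}]
The instance $\I'\leftrightarrow\I''$ consists of the messages and users of $\I'$ and $\I''$, with all interfering sets unchanged. Thus the users of each part know all messages of the other part.
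\end{defn}

\begin{prop}[cf.\ \cite{SSA}]\label{prop:two}
Let $\I$ be the two-way connection of finitely many instances, each having linear rate at most $C$ over some finite field of its own. Then $\beta_\I\le C$. For every $\K$, the rates $\lambda_{\I,\K}$ and $\lambda^1_{\I,\K}$ are at least those of each part.
\end{prop}
\begin{proof}
Repeating a $(t,r)$ code over a finite field conveys $s$-bit messages with $(r/t)s+O(1)$ bits. The server pads the bit strings of all parts to a common length and sends their XOR. Each user can compute and remove the strings of the other parts. Letting $s\to\infty$ gives the first claim. The second follows by restricting \eqref{eq:dec} to one part.
\end{proof}

\begin{thm}\label{thm:main}
For every $\epsilon>0$ there is a constant $C$ such that the following instances exist for all sufficiently large $m$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A GIC instance with $m$ messages and at most $m^2$ users such that $\beta_\I\le C$ and $\lambda_\I\ge m^{1-\epsilon}$.
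\item An undirected UIC instance with $m$ users such that $\beta_\I\le C$ and $\lambda^1_\I\ge m^{1-\epsilon}$. Moreover, every $(t,r)$ linear code for it, over any field, satisfies
\[
r/t\ge\max\{m^{1/2-\epsilon},\ m^{1-\epsilon}/t\}.
\]
\item An undirected UIC instance with $m$ users such that $\beta_\I\le(\log_2m)^C$ and $\lambda_\I\ge m^{1-\epsilon}$.
\end{enumerate}
\end{thm}
\begin{proof}
For each prime $p$, Theorems \ref{thm:I12}, \ref{thm:I3} and \ref{thm:I4} provide instances $\I_1,\dots,\I_4$ with small linear rate in characteristic $p$ and large linear rate in every other characteristic. Take them for $p=2$ and for $p=3$, with $\epsilon/2$ and $\lfloor m/4\rfloor$ in place of $\epsilon$ and $m$. Form the two-way connection of both versions of $\I_1$ for (a), of $\I_2$ and $\I_3$ for (b), and of $\I_4$ for (c). Connect further one-user instances until there are exactly $m$ messages. The characteristic of any field differs from 2 or from 3. The claims now follow from Proposition \ref{prop:two} and \eqref{eq:scalar}.
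\end{proof}

\begin{cor}
Let $b(m)\ge1$. There is a sequence of GIC instances, one for each number $m$ of messages, with $\beta_\I\le b(m)$ and $\lambda_\I=m^{1-o(1)}$ if and only if $b(m)\to\infty$. The same holds for UIC instances and $\lambda^1_\I$.
\end{cor}
\begin{proof}
Necessity follows from Proposition \ref{prop:upper}. For sufficiency, let $\epsilon$ tend to zero slowly enough in Theorem \ref{thm:main}.
\end{proof}

\subsection{Prerequisite Material for Proof of Theorems \ref{thm:I12}--\ref{thm:I4}}
The first lemma is the block form of the tensor argument in \cite{Hae,LS}.

\begin{lem}\label{lem:tensor}
Let $\bs A$ be a matrix over $\K$ whose block rows and block columns are indexed by a finite set $\Pi$. Let $\bs N\in\K^{\Pi\times\Pi}$ have unit diagonal. Suppose that $\bs N(\pi,\pi')\bs A(\pi,\pi')=\bs 0$ for all $\pi\ne\pi'$. Then
\[
\textstyle\sum_{\pi}\rank\bs A(\pi,\pi)\le\rank\bs N\cdot\rank\bs A .
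\]
\end{lem}
\begin{proof}
The matrix with blocks $\bs N(\pi,\pi')\bs A(\pi,\pi')$ is a submatrix of $\bs N\otimes\bs A$. It is block diagonal with blocks $\bs A(\pi,\pi)$.
\end{proof}

Until the end of Section \ref{sec:I3}, we fix a prime $p$ and an integer $k\ge5$. We put $\tau=1/(4k^3)$ and, for a length $n$, $h=\lceil\tau n\rceil$.

\begin{lem}\label{lem:codes}
There is a power $q\ge3$ of $p$ such that, for all large $n$, there are matrices $\bs G_1,\dots,\bs G_k\in\F_q^{h\times n}$ of rank $h$ with the following property. Let $C_i$ be the span of the coordinatewise products of two (possibly equal) rows of $\bs G_i$. Then the sum $C_1+\dots+C_k$ is direct, and each of its nonzero words has at most $2n/k^2$ zero coordinates.
\end{lem}
\begin{proof}
Let $q=q_0^2$, where $q_0\ge1+p/\tau$ is a power of $p$. Garcia and Stichtenoth \cite{GS} construct function fields $F_1\subset F_2\subset\cdots$ with full constant field $\F_q$ such that $F_1$ is rational, each $F_{i+1}/F_i$ is Galois of degree $q_0$, the genus of $F_i$ is less than $q_0^i$, and $q-q_0$ rational places of $F_1$ split completely in every $F_i$.

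As in \cite{Bal}, we use intermediate fields. The Galois groups are $p$-groups, so for every power $D$ of $p$ some field $F$ between two consecutive $F_i$ has degree $D$ over $F_1$. It has at least $(q-q_0)D$ rational places, and by the Hurwitz formula its genus is $g\le q_0D$. For $n\ge q$, take the least $D$ with $(q-q_0)D\ge n+1$. Then $(q-q_0)D\le pn$, so $g\le pn/(q_0-1)\le\tau n$.

Choose distinct rational places $P,P_1,\dots,P_n$ of $F$. Let $\mathcal L(j)$ be the space of functions with no pole outside $P$ and pole order at most $j$ at $P$. By the Riemann--Roch theorem \cite{Sti}, $\mathcal L(h+g-1)$ has a subspace $\mathcal L_0$ of dimension $h$. By the same theorem, for $i\in[k]$ there is $f_i\in\mathcal L(o_i)$ with pole order exactly $o_i=2g+i(h+g)$. Let the rows of $\bs G_i$ be the evaluations at $P_1,\dots,P_n$ of a basis of $f_i\mathcal L_0$.

The words of $C_i$ are evaluations of elements of $f_i^2\mathcal L(2h+2g-2)$. The nonzero elements of this space have pole order in $[2o_i,\,2o_i+2h+2g-2]$. These $k$ intervals are disjoint, so the $k$ spaces are independent. Since $h\le2\tau n$ for large $n$, all pole orders are at most
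\[
4g+(2k+2)(h+g)\le(6k+10)\tau n\le2n/k^2 .
\]
A nonzero function has as many zeros as poles. This gives the bound on zero coordinates. It also shows that evaluation is injective on the spaces involved, so $\bs G_i$ has rank $h$ and the sum of the $C_i$ is direct.
\end{proof}

The next lemma is the only point at which the lower bounds for $\I_1$, $\I_2$ and $\I_3$ use the characteristic.

\begin{lem}\label{lem:interp}
Let $Z=\bigcup_{i\in[k]}(v_i+C_i^\perp)$ for some $v_i\in\F_q^n$, and let $\K$ be algebraically closed of characteristic other than $p$. Fix $I\subseteq[n]$ with $|I|\le n/2$, and fix $s^\circ\in\F_q^I$. Put
\[
J_0=[n]\setminus I,\qquad w=|J_0|-2n/k,
\]
and $Z'=\{s\in\F_q^{J_0}:(s,s^\circ)\in Z\}$. Then there are $\gamma_s\in\K$ such that
\begin{equation}\label{eq:interp}
\textstyle\sum_{s\in Z'}\gamma_sf(s)=f(0)
\end{equation}
for every $f:\F_q^{J_0}\to\K$ that depends on at most $w$ coordinates.
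\end{lem}
\begin{proof}
By linear duality, it suffices to show that no nonzero $f$ in the span of these functions vanishes on $Z'$.

Nonzero words of $C_1+\dots+C_k$ have weight more than $n/2$, so restriction to $J_0$ is injective on this sum. Let $C_i'$ be the restriction of $C_i$. The sum of the $C_i'$ is then direct, and $Z'$ contains a coset $z_i+C_i'^{\perp}$ for each $i$.

By the assumption on $\K$, there is a nontrivial additive character $\psi:\F_q\to\K^*$. Distinct characters of a finite abelian group are linearly independent over $\K$. Hence
\[
f(s)=\textstyle\sum_\xi\hat f(\xi)\,\psi(\xi\cdot s),
\]
where only vectors $\xi\in\F_q^{J_0}$ of weight at most $w$ occur. Suppose that $f$ vanishes on $Z'$ and $\hat f(\xi_0)\neq0$. Two vectors $\xi$ give the same character of $C_i'^\perp$ exactly when they differ by an element of $C_i'$. Since $f$ vanishes on $z_i+C_i'^\perp$, independence of characters gives
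\[
\textstyle\sum_{\xi\in\xi_0+C_i'}\hat f(\xi)\,\psi(\xi\cdot z_i)=0 .
\]
So there is $\xi_i\in\xi_0+C_i'$ with $\xi_i\ne\xi_0$ and $\hat f(\xi_i)\ne0$.

The vectors $\xi_1,\dots,\xi_k$ are distinct, because the sum of the $C_i'$ is direct. Each has at least $2n/k$ zero coordinates. Any two differ by a nonzero word of the sum, so they share at most $2n/k^2$ zero coordinates. As in the proof of the Johnson bound, the union of their zero sets has size at least $2n-\binom k2\cdot2n/k^2>n$, which is impossible.
\end{proof}

The last lemma labels a square array so that almost all positions get label $0$, and these positions split into few induced matchings with respect to every other label. With one nonzero label, this is the setting of \cite{AMS}.

\begin{lem}\label{lem:local}
For every $\eta>0$ there are a finite set $\Sigma$ with $|\Sigma|\ge(2q)^k$, a map $\kappa:\Sigma\times\Sigma\to\F_q$, and a set $V\subseteq\kappa^{-1}(0)$ with $|V|\ge(1-\eta)|\Sigma|^2$, such that the following holds. For each $c\in\F_q^*$, the set $V$ has a partition into at most $|\Sigma|^{1+1/k}$ cells, in which any two distinct elements $(a,b),(a',b')$ of one cell satisfy $\kappa(a,b')=c$.
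\end{lem}
\begin{proof}
Assign distinct multiples $z_c$ of 3 to the elements $c\in\F_q^*$, and put
\[
\bs\Lambda_c=\begin{bmatrix}1&z_c\\-z_c&1-z_c^2\end{bmatrix}.
\]
Let $\Sigma$ be the set of $2\times\ell$ integer matrices with entries in $[-L,L]$. The integers $L$ and $\ell$ are chosen in Step 3. Let $\Omega_0$ be the set of real $2\times2$ matrices with entries in $[-\ell,\ell]$. For $c\ne0$, let $\Omega_c$ consist of all matrices $\bs\Lambda_c\bs W+\bs E$ such that $\bs E\in\Omega_0$ and $\bs W+\bs W^T$ is positive semidefinite with trace at least $\Theta\ell$.

\step{1} We choose $\Theta$, depending only on $q$, so that the sets $\Omega_c$, $c\in\F_q$, are pairwise disjoint.

Let $c\ne c'$ be nonzero. The matrix $\bs\Lambda_c^{-1}\bs\Lambda_{c'}$ has determinant 1 and trace $2-(z_c-z_{c'})^2\le-7$. So it equals $\bs X^{-1}\bs\Delta\bs X$ for a real invertible $\bs X$ and a diagonal $\bs\Delta$ with negative diagonal entries. Put $\phi(\bs Y)=\tr(\bs X^T\bs X\bs\Lambda_c^{-1}\bs Y)$. If $\bs W+\bs W^T$ is positive semidefinite, then
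\begin{align*}
\phi(\bs\Lambda_c\bs W)&=\tfrac12\tr\big(\bs X^T\bs X(\bs W+\bs W^T)\big)\\
&\ge c_1\tr(\bs W+\bs W^T),\\
\phi(\bs\Lambda_{c'}\bs W)&=\tfrac12\tr\big(\bs X^T\bs\Delta\bs X(\bs W+\bs W^T)\big)\le0,
\end{align*}
and $|\phi|\le c_2\ell$ on $\Omega_0$. Here $c_1,c_2>0$ depend only on $z_c$ and $z_{c'}$. If $\Theta>2c_2/c_1$, then $\phi$ strictly separates $\Omega_c$ from $\Omega_{c'}\cup\Omega_0$. We take $\Theta$ large enough for all pairs $(c,c')$.

Define $\kappa(a,b)=c$ if $ab^T\in\Omega_c$ with $c\ne0$, and $\kappa(a,b)=0$ otherwise. Let $V=\{(a,b):ab^T\in\Omega_0\}$.

\step{2} We construct the cells. Let $\|\cdot\|$ be the Frobenius norm. The number of integer $2\times\ell$ matrices $y$ with $\|y\|^2<\Theta\ell$ is at most
\[
\textstyle e^{\Theta\ell}\big(\sum_{x\in\Z}e^{-x^2}\big)^{2\ell}\le(4e^\Theta)^\ell .
\]
So $\Sigma$ has a greedy coloring with at most $(4e^\Theta)^\ell$ colors in which distinct elements of equal color satisfy $\|b-b'\|^2\ge\Theta\ell$.

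For $c\ne0$, partition $V$ according to the matrix $a+\bs\Lambda_cb$, the matrix $bb^T$, and the color of $b$. Let $(a,b)\ne(a',b')$ lie in one cell. Then $a-a'=\bs\Lambda_c(b'-b)$, so $b\ne b'$. With $\bs W=(b'-b)b'^T$ we have
\[
ab'^T=\bs\Lambda_c\bs W+a'b'^T,\qquad a'b'^T\in\Omega_0 .
\]
Since $bb^T=b'b'^T$, we also have $\bs W+\bs W^T=(b'-b)(b'-b)^T$. This matrix is positive semidefinite with trace $\|b'-b\|^2\ge\Theta\ell$. Thus $\kappa(a,b')=c$.

\step{3} We count. The entries of $a+\bs\Lambda_cb$ are at most $\rho L$ in absolute value, for an integer $\rho$ depending only on $q$. As $|\Sigma|=(2L+1)^{2\ell}$, the number of cells is at most
\[
\rho^{2\ell}|\Sigma|\cdot(2\ell L^2+1)^4\cdot(4e^\Theta)^\ell .
\]
Choose $L$ with $(2L+1)^{2/k}\ge8e^\Theta\rho^2$. For large $\ell$ we have $(2\ell L^2+1)^4\le2^\ell$, so there are at most $|\Sigma|^{1+1/k}$ cells, and also $|\Sigma|\ge(2q)^k$. For independent uniform $a$ and $b$, each entry of $ab^T$ has mean zero and variance at most $\ell L^4$. Chebyshev's inequality gives $|V|\ge(1-4L^4/\ell)|\Sigma|^2$, which suffices for large $\ell$.
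\end{proof}

\section{Row and Column Types}\label{sec:types}
Fix $\Sigma,\kappa,V$ from Lemma \ref{lem:local} with $\eta=4^{-2/\tau}$. They depend only on $p$ and $k$. Let $n$ be large. The elements of $\Sigma^n$ are called \emph{types}, and their number is $T=|\Sigma|^n$. For types $a,b$ we write $\kappa(a,b)=(\kappa(a_j,b_j))_{j\in[n]}$.

Choose $h$ linearly independent columns of $\bs G_i$, and let $v_i\in\F_q^n$ be their indicator vector. Then $\bs G_i\diag(v_i)\bs G_i^T$ is invertible. Let $Z=\bigcup_i(v_i+C_i^\perp)$.

\begin{defn}[Conflicts and Good Pairs]
A pair of types $(a,b)$ is a \emph{conflict} if $\kappa(a,b)\in Z$. It is \emph{good} if $(a_j,b_j)\notin V$ for at most $h/2$ indices $j$.
\end{defn}

For independent uniform types,
\begin{equation}\label{eq:good}
\Pr[(a,b)\text{ is not good}]\le2^n\eta^{h/2}\le2^{-n}.
\end{equation}

The next two propositions describe the conflicts in characteristic $p$ and in the other characteristics, respectively.

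\begin{prop}\label{prop:enc}
There are matrices $\bs D_a$ of size $h^k\times(n|\Sigma|)^k$ and $\bs H_b$ of size $(n|\Sigma|)^k\times h^k$ over $\F_q$ such that $\bs F(a,b)=\bs D_a\bs H_b$ is zero if $(a,b)$ is a conflict, is invertible if $\kappa(a,b)=0$, and has rank at least $(h/2)^k$ if $(a,b)$ is good. In particular, no good pair is a conflict.
\end{prop}
\begin{proof}
Let $g_{ij}$ be the $j$-th column of $\bs G_i$, and put
\begin{align*}
\bs F_i(a,b)&=\bs G_i\diag\big(v_i-\kappa(a,b)\big)\bs G_i^T\\
&=\sum_{j\in[n],\,\sigma\in\Sigma}\big(v_{ij}-\kappa(a_j,\sigma)\big)g_{ij}\cdot\bs 1[b_j=\sigma]\,g_{ij}^T .
\end{align*}
The second line writes $\bs F_i(a,b)$ as a matrix depending only on $a$ times a matrix depending only on $b$, with inner dimension $n|\Sigma|$. Each entry of $\bs F_i(a,b)$ is the inner product of $v_i-\kappa(a,b)$ with a word of $C_i$. So $\bs F_i(a,b)=\bs 0$ if $\kappa(a,b)\in v_i+C_i^\perp$. Also, $\bs F_i(a,b)$ differs from an invertible matrix by a matrix whose rank is at most the weight of $\kappa(a,b)$. For a good pair this weight is at most $h/2$. Now take $\bs F=\bs F_1\otimes\dots\otimes\bs F_k$.
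\end{proof}

\begin{prop}\label{prop:key}
Let $\K$ have characteristic other than $p$. Let $\bs A$ be a matrix over $\K$ whose block rows and block columns, of arbitrary sizes, are indexed by a set of good pairs. Suppose that $\bs A\big((a,b),(a',b')\big)=\bs 0$ whenever $(a,b')$ is a conflict. Then
\begin{equation}\label{eq:key}
\textstyle\sum_{\pi}\rank\bs A(\pi,\pi)\le T^{1+5/k}\rank\bs A .
\end{equation}
\end{prop}
\begin{proof}
We may assume that $\K$ is algebraically closed. By allowing empty blocks, we may also assume that all good pairs occur.

\step{1} We divide the good pairs into classes, according to the set $I=\{j:(a_j,b_j)\notin V\}$ and the values $(a_j,b_j)_{j\in I}$. Since $|I|\le h/2$, there are at most $2^n|\Sigma|^h\le2^nT^{1/k}$ classes. Fix one class and identify it with $V^{J_0}$, where $J_0=[n]\setminus I$. Put $s^\circ=(\kappa(a_j,b_j))_{j\in I}$, and take $w$, $Z'$ and $\gamma_s$ from Lemma \ref{lem:interp}.

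\step{2} We construct a matrix $\bs N$ for Lemma \ref{lem:tensor}. For $c\ne0$, let $\bs R_c\in\K^{V\times V}$ have entry 1 when its two indices lie in the same cell of the partition for $c$, and entry 0 otherwise. Let $\bs R_0=\bs 0$. Then $\rank\bs R_c\le|\Sigma|^{1+1/k}$. For every $c\in\F_q$, the entry of $\bs I-\bs R_c$ at $\big((a,b),(a',b')\big)$ can be nonzero only if $\kappa(a,b')=c$. For $c=0$ this holds because $\kappa$ vanishes on $V$. Define
\begin{equation}\label{eq:N}
\bs N=\bs I-\sum_{s\in Z'}\gamma_s\bigotimes_{j\in J_0}(\bs I-\bs R_{s_j}).
\end{equation}
Suppose that the product indexed by $s$ has a nonzero entry at $\big((a,b),(a',b')\big)$. All members of the class agree on $I$, so $\kappa(a,b')=(s,s^\circ)\in Z$, and $(a,b')$ is a conflict. Good pairs are not conflicts. Hence $\bs N$ has unit diagonal, and $\bs A$ has a zero block wherever $\bs N$ has a nonzero off-diagonal entry.

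\step{3} We bound the rank of $\bs N$. For $J\subseteq J_0$, let $\bs R_{J,s}$ be the Kronecker product with factor $\bs R_{s_j}$ for $j\in J$ and factor $\bs I$ for $j\in J_0\setminus J$. The product in \eqref{eq:N} equals $\sum_J(-1)^{|J|}\bs R_{J,s}$. If $|J|\le w$, each entry of $\bs R_{J,s}$ depends on at most $w$ coordinates of $s$. By \eqref{eq:interp},
\[
\sum_{s\in Z'}\gamma_s\bs R_{J,s}=\bs R_{J,0}=\begin{cases}\bs I,&J=\emptyset,\\ \bs 0,&0<|J|\le w.\end{cases}
\]
So $\bs N$ is a linear combination of matrices $\bs R_{J,s}$ with $|J|>w$. Such a matrix depends only on $J$ and $(s_j)_{j\in J}$, and it is zero unless all these $s_j$ are nonzero. Thus at most $q^n$ different nonzero matrices occur. Since $|J_0|-|J|<2n/k$, each has rank at most
\[
|\Sigma|^{(1+1/k)|J|}\,|\Sigma|^{2(|J_0|-|J|)}\le T^{1+3/k}.
\]
Therefore $\rank\bs N\le q^nT^{1+3/k}$.

\step{4} We apply Lemma \ref{lem:tensor} to the submatrix of $\bs A$ on each class and add the results. The left side of \eqref{eq:key} is at most $(2q)^nT^{1+4/k}\rank\bs A$. Finally, $(2q)^n\le T^{1/k}$.
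\end{proof}

The following proposition turns assignments of types into UIC instances.

\begin{prop}\label{prop:uic}
Let $U$ be a finite set, and let $\alpha_i,\theta_i:U\to\Sigma^{n_i}$, $i\in[s]$, be maps, with all $n_i$ large. Suppose that $(\alpha_i(u),\theta_i(u))$ is good for all $i$ and $u$. Put $u'\in B_u$ if $(\alpha_i(u),\theta_i(u'))$ or $(\alpha_i(u'),\theta_i(u))$ is a conflict for some $i$. This defines an undirected UIC instance $\I$ with $\lambda_{\I,\F_q}\le(2|\Sigma|/\tau)^{2ks}$.
\end{prop}
\begin{proof}
The relation is symmetric, and $u\notin B_u$ since good pairs are not conflicts. Using Proposition \ref{prop:enc} with length $n_i$ in the $i$-th factor, consider
\[
\bigotimes_{i\in[s]}\bs F\big(\alpha_i(u),\theta_i(u')\big)\otimes\bs F\big(\alpha_i(u'),\theta_i(u)\big)^T .
\]
This matrix factors as $\bs D'_u\bs H'_{u'}$, with inner dimension $r=\prod_i(n_i|\Sigma|)^{2k}$. It is zero if $u'\in B_u$. If $u'=u$, its rank is at least $t=\lceil\prod_i(\tau n_i/2)^{2k}\rceil$. Choose $\bs X_u,\bs Y_u$ such that $\bs X_u\bs D'_u\bs H'_u\bs Y_u$ is the $t\times t$ identity. Then $\bs X_u\bs D'_u$ and $\bs H'_u\bs Y_u$ satisfy \eqref{eq:dec}.
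\end{proof}

\section{The Index Coding Instances $\I_1$ and $\I_2$}\label{sec:I12}
Both instances have the user set $U=V^n$, viewed as a set of good pairs $(a,b)$ with $\kappa(a,b)=0$.

In the GIC instance $\I_1$, the messages are the types $b$ that occur in these pairs. User $(a,b)$ requests message $b$. Its interfering set consists of the messages $b'$ for which $(a,b')$ is a conflict.

The UIC instance $\I_2$ is given by Proposition \ref{prop:uic} with $s=1$, $\alpha_1(a,b)=a$ and $\theta_1(a,b)=b$.

\begin{thm}\label{thm:I12}
For every prime $p$ and $\epsilon>0$, there are a power $q$ of $p$ and a constant $C$ such that the following holds for all large $m$. There are a GIC instance $\I_1$ with at most $m$ messages and $m^2$ users, and an undirected UIC instance $\I_2$ with at most $m$ users, both of linear rate at most $C$ over $\F_q$. For every field $\K$ of characteristic other than $p$, they satisfy
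\[
\lambda_{\I_1,\K}\ge m^{1-\epsilon},\qquad\lambda_{\I_2,\K}\ge m^{1/2-\epsilon}.
\]
\end{thm}
\begin{proof}
Take $k\ge\max\{5,7/\epsilon\}$. For $\I_1$, use the matrices $\bs H_b$ of Proposition \ref{prop:enc} as the encoder, and $\bs F(a,b)^{-1}\bs D_a$ as the decoder of user $(a,b)$. They satisfy \eqref{eq:dec} and have rate at most $(|\Sigma|/\tau)^k$. The upper bound for $\I_2$ is Proposition \ref{prop:uic}.

Now take any $(t,r)$ linear code over $\K$ for either instance. The block matrix $\bs A(u,u')=\bs D_u\bs H_{d(u')}$, indexed by $U$, has rank at most $r$. It satisfies the hypothesis of Proposition \ref{prop:key}, and its diagonal blocks have rank $t$. Hence $|V|^nt\le T^{1+5/k}r$. Since $|V|^n\ge2^{-n}T^2\ge T^{2-1/k}$, we get
\[
r/t\ge T^{1-6/k}.
\]
The instances have at most $T^2$ users, and $\I_1$ has at most $T$ messages. Choose $n$ maximal with $T\le m$ for $\I_1$, and maximal with $T^2\le m$ for $\I_2$. Then $T\ge m/|\Sigma|$ and $T\ge\sqrt m/|\Sigma|$, respectively, and the claims follow for large $m$.
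\end{proof}

\section{The Index Coding Instance $\I_3$}\label{sec:I3}
The exponent is halved in $\I_2$ because each good pair needs its own user. In $\I_3$, the role of the good pairs is played by the nonzero entries of the unknown matrix. We assign types at random on several scales. On one scale, many entries will be isolated within their blocks.

\begin{thm}\label{thm:I3}
For every prime $p$ and $\epsilon>0$, there are a power $q$ of $p$ and a constant $C$ such that the following holds for all large $m$. There is an undirected UIC instance $\I_3$ with at most $m$ users such that $\lambda_{\I_3,\F_q}\le C$, while $\lambda^1_{\I_3,\K}\ge m^{1-\epsilon}$ for every field $\K$ of characteristic other than $p$.
\end{thm}
\begin{proof}
Take $k\ge\max\{5,9/\epsilon\}$. Put $c_0=1/\log_2|\Sigma|\le1$ and $R=\lceil100k/c_0\rceil$. For $j\in[k]$, let $T_j=|\Sigma|^{n_j}$ be the least power of $|\Sigma|$ that is at least $m^{(j+1)/k}$.

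\step{1} We choose maps $\alpha_{j,i},\theta_{j,i}:[m]\to\Sigma^{n_j}$, for $j\in[k]$ and $i\in[R]$, with the following three properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For at least $m/2$ elements $u$, all pairs $(\alpha_{j,i}(u),\theta_{j,i}(u))$ are good.
\item For all $j,u,u'$, the pair $(\alpha_{j,i}(u),\theta_{j,i}(u'))$ fails to be good for at most $R/10$ values of $i$.
\item For all $j$ and all $S\subseteq[m]$ with $|S|\le m^{j/k}$, at most $|S|R/10$ pairs $(u,i)\in S\times[R]$ satisfy $\alpha_{j,i}(u)=\alpha_{j,i}(u')$ for some $u'\in S\setminus\{u\}$. The same holds for the maps $\theta_{j,i}$.
\end{enumerate}
Property (P3) is the usual lossless expansion of random bipartite graphs; see \cite{CRVW}. Choose all values independently and uniformly. By \eqref{eq:good}, a given pair is not good with probability at most $2^{-n_j}=T_j^{-c_0}\le m^{-c_0/k}$. So the expected number of elements violating the condition in (P1) is $o(m)$, and (P1) holds with probability $1-o(1)$.

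For given $j,u,u'$, property (P2) fails with probability at most $2^Rm^{-c_0R/(10k)}\le2^Rm^{-10}$. A union bound applies.

For (P3), fix $j$ and a set $S$ of size $z\ge1$, and reveal the values one at a time. Call $(u,i)$ a repeat if $\alpha_{j,i}(u)$ equals an earlier value of the same map on $S$. Its conditional probability is at most $z/T_j\le m^{-1/k}$. The number of pairs counted in (P3) is at most twice the number of repeats. The probability of at least $zR/20$ repeats is at most
\[
2^{zR}m^{-zR/(20k)}\le(2^Rm^{-5})^z .
\]
There are at most $m^z$ sets of size $z$, so the total failure probability is $o(1)$. The same applies to the $\theta_{j,i}$. Thus suitable maps exist.

Let $U$ be the set of elements in (P1). Let $\I_3$ be the instance of Proposition \ref{prop:uic} for these $kR$ pairs of maps. Its linear rate over $\F_q$ is bounded in terms of $p$ and $k$.

\step{2} Let $\bs M\in\K^{U\times U}$ have unit diagonal and vanish at $(u,u')$ whenever $u'\in B_u$. We find $j\in[k]$ and $S\subseteq U$ with $|S|\ge2^{-k}m$ such that the principal submatrix $\bs M_S$ has at most $m^{j/k}$ nonzero entries in each row and each column, and has in total
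\begin{equation}\label{eq:nnz}
E\ge\tfrac14|S|\,m^{(j-1)/k}
\end{equation}
nonzero entries.

Start with $j=k$ and $S=U$. If \eqref{eq:nnz} fails, then fewer than $|S|/4$ rows and fewer than $|S|/4$ columns have more than $m^{(j-1)/k}$ nonzero entries. Delete their indices from $S$ and decrease $j$ by one. The diagonal gives $E\ge|S|$, so the process stops at $j=1$ at the latest.

\step{3} We isolate entries. Call a nonzero entry $(u,u')$ of $\bs M_S$ \emph{clean for $i$} if
\begin{itemize}[leftmargin=*]
\item the pair $(\alpha_{j,i}(u),\theta_{j,i}(u'))$ is good,
\item no other nonzero entry $(u,u'')$ of $\bs M_S$ has $\theta_{j,i}(u'')=\theta_{j,i}(u')$, and
\item no other nonzero entry $(u'',u')$ of $\bs M_S$ has $\alpha_{j,i}(u'')=\alpha_{j,i}(u)$.
\end{itemize}
Apply (P2) to each nonzero entry, and (P3) to the support of each row and each column. Each of the three conditions fails for at most $ER/10$ combinations of an entry and an index $i$. So for some $i$, at least $E/2$ entries are clean. Fix this $i$.

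Let $\bs M[a,b]$ be the submatrix of $\bs M_S$ on the rows with $\alpha_{j,i}(u)=a$ and the columns with $\theta_{j,i}(u')=b$. Within its block $\bs M[a,b]$, a clean entry is the only nonzero entry of its row and of its column. Hence
\begin{equation}\label{eq:clean}
\textstyle\sum_{(a,b)\text{ good}}\rank\bs M[a,b]\ge E/2 .
\end{equation}

\step{4} We apply Proposition \ref{prop:key} to the block matrix
\[
\bs A\big((a,b),(a',b')\big)=\bs M[a,b'],
\]
indexed by the good pairs. It arises from $\bs M$ by repeating and deleting rows and columns, so $\rank\bs A\le\rank\bs M$. By the definition of $\I_3$, we have $\bs M[a,b']=\bs 0$ whenever $(a,b')$ is a conflict. Since $T_j\le|\Sigma|m^{(j+1)/k}$, $j\le k$ and $k\ge5$, we have $T_j^{1+5/k}\le|\Sigma|^2m^{(j+7)/k}$. Now \eqref{eq:key}, \eqref{eq:nnz} and \eqref{eq:clean} give
\[
\rank\bs M\ge\frac{E}{2T_j^{1+5/k}}\ge\frac{m^{1-8/k}}{2^{k+3}|\Sigma|^2}.
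\]
For large $m$ this is at least $m^{1-\epsilon}$.
\end{proof}

\section{The Index Coding Instance $\I_4$}\label{sec:I4}
Let $e\ge2$ be a power of a prime $p$, and let $\delta$ denote Hamming distance. The instance $\I_4$ has user set $\{0,1\}^n$ and interfering sets
\[
B_u=\{u':e\nmid\delta(u,u')\}.
\]
It belongs to the family of constructions in \cite{FW,Alon,LS}. The point here is that one polynomial handles all characteristics other than $p$ at once.

\begin{thm}\label{thm:I4}
For every prime $p$ and $\epsilon>0$, there is a constant $C$ such that the following holds for all large $m$. There is an undirected UIC instance $\I_4$ with at most $m$ users such that $\lambda^1_{\I_4,\F_p}\le(1+\log_2m)^C$, while $\lambda_{\I_4,\K}\ge m^{1-\epsilon}$ for every field $\K$ of characteristic other than $p$.
\end{thm}
\begin{proof}
Let $\mathcal R$ be $\Z$ or $\Z[1/p]$, and let $f$ be a rational polynomial of degree at most $\ell$ with $f(\Z)\subseteq\mathcal R$. We claim that the matrix $\big(f(\delta(u,u'))\big)$ has rank at most $\sum_{i\le\ell}\binom ni$ under any homomorphism from $\mathcal R$ to a field. Indeed, by finite differences, $f(z)$ is an $\mathcal R$-combination of the $\binom zi$ with $i\le\ell$. Moreover, $\binom{\delta(u,u')}i$ is the $i$-th elementary symmetric polynomial in the bits $u_j+u'_j-2u_ju'_j$. So every row lies in the span of the multilinear monomials in $u'$ of degree at most $\ell$.

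First take $f_1(z)=(-1)^{e-1}\binom{z-1}{e-1}$. Then $f_1(0)=1$. By Lucas' theorem, $f_1(z)\equiv0\pmod p$ for positive $z$ not divisible by $e$. Hence $\lambda^1_{\I_4,\F_p}\le(n+1)^{e-1}$.

Next take $f_2(z)=(-1)^\ell\binom{z/e-1}{\ell}$ with $\ell=\lfloor n/e\rfloor$. For every prime $p'\ne p$ and $z\in\Z$, the number $z/e-1$ is a $p'$-adic integer, and so is $f_2(z)$. Thus $f_2(\Z)\subseteq\Z[1/p]$. Also $f_2(0)=1$, and $f_2$ vanishes at $e,2e,\dots,\ell e$. Over $\K$, the matrix $\bs N=\big(f_2(\delta(u,u'))\big)$ therefore has unit diagonal, and its other nonzero entries have $u'\in B_u$. Its rank is at most $2^{H(1/e)n}$, where $H$ is the binary entropy function. For any $(t,r)$ linear code over $\K$, Lemma \ref{lem:tensor} with $\bs A(u,u')=\bs D_u\bs H_{u'}$ gives $2^nt\le2^{H(1/e)n}r$. It remains to choose $e$ with $H(1/e)\le\epsilon/2$, and $n=\lfloor\log_2m\rfloor$.
\end{proof}

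\section{Concluding Remarks}
In this paper, we studied how far linear index coding can be from optimal when the broadcast rate is bounded. For vector linear GIC codes and for scalar linear UIC codes, the best rate over all fields can be $m^{1-\epsilon}$ for any fixed $\epsilon>0$, and no bounded broadcast rate allows $m^{1-o(1)}$. The codes that achieve constant rate are simple. They encode each subinstance linearly in characteristic two or three, convert the outputs to bits, and add them.

One case is not settled here. For vector linear UIC codes at constant broadcast rate, our lower bound has exponent close to one when the message length is $m^{o(1)}$, but only close to one half when the message length is unrestricted. We do not know whether the exponent one can be approached in that case. Also, the instance $\I_3$ is obtained by a random choice, and our constant $C(\epsilon)$ is very large, whereas Proposition \ref{prop:upper} only forces $C(\epsilon)\ge1/\epsilon$. The best exponent for a given broadcast rate remains to be determined.

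\end{document}
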